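# Variance Ratios and Uniform Consistency in Causal Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

When can a single sample size guarantee reliable inference of causal structure, whatever the true parameters are? Zhang and Spirtes [2003] showed that, in Gaussian models, the Markov and $\lambda$-Strong-Faithfulness assumptions suffice: every Markov equivalence class then admits a uniformly consistent test. Their proof combines tests of all the partial correlations, and takes the uniform consistency of those tests from the sampling theory of correlation coefficients. In this paper we prove the same theorem without testing or estimating any partial correlation. The proof consists of the law of large numbers, applied to one fixed distribution, and one line of inequalities showing that inequivalent structures must disagree by a fixed factor about some variance. We also recover the uniform consistency of the usual constraint-based algorithms, with an explicit error bound, and discuss latent variables and the relation to earlier proofs.

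## 1 INTRODUCTION

### 1.1 CAUSAL INFERENCE UNDER STRONG FAITHFULNESS

Constraint-based causal inference reads features of a directed acyclic graph (DAG) from the conditional independence relations among observed variables [Spirtes et al. 2001]. The Markov and Faithfulness assumptions make this reliable in the limit, but not uniformly so [Robins et al. 2003]. The main theorem of Zhang and Spirtes [2003], their Theorem 2, obtains uniformity by keeping the nonzero partial correlations away from zero. That theorem is our subject. We do not treat their results on the $k$-Constraint.

Let $\mathbf O$ be a vector of $p$ observed variables, and let $\mathcal G$ be any collection of DAGs whose vertices include $\mathbf O$. Distributions of $\mathbf O$ are nonsingular Gaussians, with no bound on their means, variances or condition numbers. A *triple* $(a,b,C)$ consists of two distinct observed variables $a,b$ and a set $C$ of other observed variables. The partial correlation $\rho^P_{ab.C}$ is the correlation, under $P$, between the residuals of $a$ and $b$ after linear regression on $C$.

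Fix $\lambda\in(0,1)$. The **Markov assumption** makes a partial correlation vanish when the corresponding d-separation holds. The **$\lambda$-Strong-Faithfulness assumption** makes it exceed $\lambda$ in absolute value when the d-separation fails. Let $\Omega(G)$ be the set of distributions that the two assumptions allow for $G$. Then for every $P\in\Omega(G)$ and every triple,

$$
\rho^P_{ab.C}=0\ \text{ if $C$ d-separates $a$ and $b$ in $G$},\qquad |\rho^P_{ab.C}|>\lambda\ \text{ otherwise}. \tag{1}
$$

Two graphs are Markov equivalent if they agree about d-separation on every triple. Apart from this definition and (1), we use nothing about graphs.

### 1.2 UNIFORMLY CONSISTENT TESTS

Let $O^n=(O_1,\dots,O_n)$ be an i.i.d. sample from $P$, with joint law $P^n$. The hypothesis that the true graph lies in a Markov equivalence class $\mathcal M$, and its alternative, correspond to

$$
\Gamma_0=\bigcup_{G\in\mathcal M}\Omega(G),\qquad \Gamma_1=\bigcup_{G\in\mathcal G\setminus\mathcal M}\Omega(G).
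$$

A test is a sequence of measurable functions $\phi_n(O^n)$ with values 0 (accept) and 1 (reject). It may not suspend judgment.

**Definition 1 (uniform consistency)** *A test of $\mathcal M$ is uniformly consistent if*

$$
\lim_n\sup_{P\in\Gamma_0}P^n(\phi_n(O^n)=1)=0\quad\text{and}\quad\lim_n\sup_{P\in\Gamma_1}P^n(\phi_n(O^n)=0)=0.
$$

## 2 UNIFORM CONSISTENCY FROM VARIANCE RATIOS

### 2.1 AN INSTRUCTIVE CASE

It is tempting to argue that sample covariances converge and that partial correlations depend continuously on covariances. Three variables show why this does not give uniformity. Let

$$
a=w+\delta e_1,\qquad b=w+\delta e_2,
$$

where $w,e_1,e_2$ are jointly Gaussian with unit variances, $w$ is independent of $(e_1,e_2)$, and $e_1,e_2$ have correlation $r$. Then

$$
\rho_{ab.w}=r,\qquad \rho_{aw.b}^2=\rho_{bw.a}^2=\frac{1-r}{2+(1+r)\delta^2}.
$$

Take $\lambda<1/2$ and $\delta>0$ small. For $r=0$ the distribution is $\lambda$-Strong-Faithful to $a\leftarrow w\to b$, and for $r=1/2$ it is $\lambda$-Strong-Faithful to a complete DAG. Yet both covariance matrices tend to the all-ones matrix as $\delta\to0$. So no fixed entrywise accuracy distinguishes the two hypotheses, even for standardized variables.

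However, the variance of $a-b$ is $2\delta^2$ in the first model and $\delta^2$ in the second. The difference vanishes, but the ratio stays at 2. This suggests comparing the variances of all linear combinations, and comparing them by ratio.

### 2.2 THE TEST

For a linear combination $Y=x^{\top}\mathbf O$, write $\operatorname{Var}_P Y$ for its variance under $P$ and $\operatorname{Var}_n Y$ for its sample variance (with divisor $n-1$, $n\ge2$).

**Definition 2 ($c$-fit)** *Let $c>1$. A distribution $P$ $c$-fits the sample if, for every nonzero linear combination $Y$,*

$$
c^{-1}\operatorname{Var}_P Y<\operatorname{Var}_n Y<c\operatorname{Var}_P Y.
$$

**Theorem 1 (Zhang and Spirtes)** *Under the Markov and $\lambda$-Strong-Faithfulness assumptions, every Markov equivalence class $\mathcal M$ has a uniformly consistent test.*

Our test is the following.

> Choose $c>1$ with $c^4=(1+\lambda)/(1-\lambda)$. Accept if some member of $\Gamma_0$ $c$-fits the sample, and reject otherwise.

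The samples that a given $P$ fits form an open set, since the condition says that two matrices depending continuously on the sample are positive definite. The acceptance region is a union of such sets, so the test is measurable.

The proof, in the appendix, has two steps. The true distribution fits with a probability that is the same for all Gaussians and tends to one. Distributions from inequivalent graphs never fit the same sample.

### 2.3 CONSTRAINT-BASED ALGORITHMS

Theorem 1 needs nothing from this subsection. The original construction, however, has two merits beyond the statement of the theorem: it applies to the algorithms in actual use, and it does not require knowing $\lambda$. The same comparison of variances gives both.

Let $z(r)=\frac12\log\frac{1+r}{1-r}$ be Fisher's transformation, and let $\hat\rho_{ab.C}$ be the sample partial correlation. The *$c$-rule* declares $a$ and $b$ d-separated by $C$ exactly when $z(|\hat\rho_{ab.C}|)\le\log c$. It may answer arbitrarily when $\hat\rho_{ab.C}$ is undefined.

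**Theorem 2** *Let $c>1$ satisfy $c^4\le(1+\lambda)/(1-\lambda)$. For every $G\in\mathcal G$ and $P\in\Omega(G)$, the $c$-rule is correct on all triples simultaneously, except with probability at most*

$$
\frac{p(p+1)}{(n-1)(1-1/c)^2}.
$$

Hence any algorithm that is correct given a d-separation oracle is uniformly consistent when the $c$-rule answers its queries. For the value of $c$ in Section 2.2 we have $1/c\le(1-\lambda)^{1/4}\le1-\lambda/4$, so the error probability is at most

$$
\frac{16\,p(p+1)}{(n-1)\lambda^2}.
$$

If $\lambda$ is unknown, take $1/c=1-n^{-1/4}$. For each $\lambda>0$ the theorem applies for all large $n$, and its bound $p(p+1)\sqrt n/(n-1)$ tends to zero.

## 3 DISCUSSION

### 3.1 LATENT VARIABLES AND DEGENERATE MODELS

The proofs refer only to the distribution of the observed variables. Like the original, they therefore allow latent confounders, and Theorem 2 applies to FCI as well as to PC.

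Nonsingularity is automatic in a structural equation model whose errors have positive variances. One could also admit singular Gaussians for which all the partial correlations in (1) are still defined. The event $E_n$ of the appendix then gives the inequalities of Definition 2 in non-strict form. That is all the proof of Theorem 2 needs, with $z(1)=\infty$. Accepting when the $c$-rule agrees with $\mathcal M$ on every triple thus gives Theorem 1 in this case too.

### 3.2 SOME REMARKS ON EARLIER PROOFS

Zhang and Spirtes [2003] run one test for each of the $\binom p2 2^{p-2}$ partial correlations and bound the two kinds of error of the combination. The statistical content of their proof lies in the premise that each component test is uniformly consistent. For this they appeal to the test based on Fisher's transformation and to the reduction of partial correlations to ordinary ones [Anderson 1958].

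Kalisch and Bühlmann [2007] work out such a premise in detail, on the way to a high-dimensional theorem. They use Hotelling's analysis of the density of the sample correlation, Fisher's reduction, and a Taylor expansion of $z$. They also assume that the absolute partial correlations are bounded away from 1. Harris and Drton [2013] use matrix perturbation, with bounds that depend on the conditioning of submatrices of the correlation matrix. As Section 2.1 shows, strong faithfulness does not control that conditioning. Wang et al. [2024] and Gao et al. [2025] obtain optimal rates for polytrees and polyforests, again through tests of individual partial correlations. Our error bound does not compete with these high-dimensional rates.

The proof of Theorem 1 given here removes both layers of the original: the sampling theory of the component tests, and the combination of their errors. Its one probabilistic event involves neither the graph nor the parameters.

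The ingredients are classical.

- The distributions that fit a sample form a confidence region based on the extreme roots of a Wishart matrix, as in Roy and Bose [1953] and Roy [1954].
- Obtaining uniform tests from a separation between hypotheses is an old principle; see Hoeffding and Wolfowitz [1958].
- Inequality (3) below is Wielandt's [1953] inequality, applied to residual variances and proved by the polarization identity. Inequality (4) corresponds to its generalization by Bauer and Householder [1960]; see Lin and Sinnamon [2012, Theorem 2.6].
- Kuchibhotla et al. [2020] analyze sample partial correlations through the whitened sample covariance matrix, an idea also used in Theorem 2.

None of these results is assumed below. What we contribute is the observation that strong faithfulness separates equivalence classes by a variance ratio, and the short proof that follows from it.

### Appendix

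For a fixed triple $(a,b,C)$, let $v_P(Y)$ be the variance of the residual of $Y$ after regression on $C$. By least squares,

$$
v_P(Y)=\min_{L\in\operatorname{span}C}\operatorname{Var}_P(Y-L).
$$

The residual is linear in $Y$, so the definition of partial correlation gives

$$
v_P(a\pm b)=v_P(a)+v_P(b)\pm2\rho^P_{ab.C}\sqrt{v_P(a)\,v_P(b)}. \tag{2}
$$

Replacing $a$ and $b$ by nonzero multiples changes at most the sign of their partial correlation.

**Proof of Theorem 1.**

Use the test of Section 2.2, where $c^4=(1+\lambda)/(1-\lambda)$.

*Step 1: the true distribution fits.* Under $P$, write $O_i=\mu+AZ_i$, with $A$ invertible and $Z_1,Z_2,\dots$ i.i.d. $N(0,I_p)$. Let $W_n$ be the sample covariance matrix of $Z_1,\dots,Z_n$. For $Y=x^\top\mathbf O$ and $y=A^\top x$,

$$
\operatorname{Var}_P Y=y^\top y,\qquad \operatorname{Var}_nY=y^\top W_n\,y.
$$

So $P$ $c$-fits the sample on the event $E_n$ that all eigenvalues of $W_n$ lie in $(1/c,c)$. The probability of $E_n$ does not depend on $P$. It tends to 1, since $W_n\to I_p$ by the law of large numbers.

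*Step 2: a member of $\Gamma_0$ and a member of $\Gamma_1$ cannot both fit.* Suppose they do. Their graphs disagree on some triple $(a,b,C)$, so by (1) we can name them $P$ and $Q$, in some order, with $\rho^P_{ab.C}=0$ and $|\rho^Q_{ab.C}|>\lambda$. Replace $a$ and $b$ by nonzero multiples so that $v_Q(a)=v_Q(b)=1$ and $\rho:=\rho^Q_{ab.C}>\lambda$.

Since both distributions fit, $\operatorname{Var}_P$ and $\operatorname{Var}_Q$ are within a factor $c^2$ of each other. Hence so are the minima $v_P$ and $v_Q$. By (2),

$$
2+2\rho=v_Q(a+b)\le c^2v_P(a+b)=c^2v_P(a-b)\le c^4v_Q(a-b)=c^4(2-2\rho). \tag{3}
$$

By the choice of $c$, this says $\rho\le\lambda$, a contradiction.

On $E_n$, therefore, some member of $\Gamma_0$ fits if and only if the true distribution is in $\Gamma_0$. Both suprema in Definition 1 are at most $1-\Pr(E_n)$, which tends to 0. **Q.E.D.**

**Proof of Theorem 2.**

Fix a triple and write $\rho=\rho^P_{ab.C}$ and $\hat\rho=\hat\rho_{ab.C}$. In (2) we have $2\sqrt{v_P(a)v_P(b)}\le v_P(a)+v_P(b)$, with equality when $v_P(a)=v_P(b)$. Applying this to nonzero multiples of $a$ and $b$ gives

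$$
\frac{1+|\rho|}{1-|\rho|}=\max_{s,t\ne0}\frac{v_P(sa+tb)}{v_P(sa-tb)}.
$$

Define $E_n$ as in Step 1, with the present $c$. On $E_n$ the same formula holds for $\hat\rho$ and the sample residual variances, and these are within a factor $c$ of $v_P$. The two maxima are thus within a factor $c^2$ of each other, that is,

$$
\bigl|\,z(|\hat\rho|)-z(|\rho|)\,\bigr|\le\log c. \tag{4}
$$

If $\rho=0$, then $z(|\hat\rho|)\le\log c$. If $|\rho|>\lambda$, then $z(|\hat\rho|)>z(\lambda)-\log c\ge\log c$. By (1), the $c$-rule is correct on every triple whenever $E_n$ occurs.

It remains to bound the probability that $E_n$ fails. The matrix $W_n$ has mean $I_p$. Its diagonal entries have variance $2/(n-1)$ and its other entries have variance $1/(n-1)$. Hence, in the Frobenius norm,

$$
\mathbb E\,\|W_n-I_p\|_F^2=\frac{p(p+1)}{n-1}.
$$

If $E_n$ fails, then $\|W_n-I_p\|_F\ge\min(c-1,\,1-1/c)=1-1/c$. Markov's inequality gives the stated bound. **Q.E.D.**
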